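# LAST-ITERATE RATES OF DOUBLE INERTIAL RELAXED PROJECTION ALGORITHMS FOR MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterate of the double inertial relaxed projection algorithm (DIRPA) of Zou and Ye on solvable, monotone, Lipschitz continuous variational inequalities in Hilbert space. Throughout their parameter range, with nonnegative half-space slack, the residual is $O(n^{-p})$ for every $p$ below an explicit positive exponent. For zero slack, and constant parameters in an explicit region that includes double inertia, this exponent is exact over problems with arbitrary Lipschitz constant. In particular, the self-adaptive subgradient extragradient algorithm with step-size parameter $\mu$ has last-iterate exponent exactly $(1-\mu^2)/2$. We also show that, for every fixed step size $\lambda<1/L$, the subgradient extragradient algorithm and Tseng's algorithm miss the $O(n^{-1/2})$ last-iterate rate of the extragradient algorithm by a power of $n$ on some monotone $L$-Lipschitz problem.

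**Keywords.** Variational inequalities, Double inertial step, Subgradient extragradient algorithm, Last iterate, Relative error, Lower bound.

## 1. Introduction

Given a nonempty closed convex set $C$ in a real Hilbert space $\mathbb H$ and a mapping $F:\mathbb H\to\mathbb H$, the variational inequality (VI) asks for $x^*\in C$ with
$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We write $S$ for its solution set. In this paper $F$ is $L$-Lipschitz continuous on $\mathbb H$ and monotone on $C$.

The extragradient algorithm (EGA) of Korpelevich [1] projects twice onto $C$:
$$y^n=P_C(x^n-\lambda F(x^n)),\qquad x^{n+1}=P_C(x^n-\lambda F(y^n)).$$
Tseng's algorithm [2] and the subgradient extragradient algorithm (SEGA) of Censor, Gibali and Reich [3] replace the second step by
$$x^{n+1}=y^n+\lambda(F(x^n)-F(y^n))\qquad\text{and}\qquad x^{n+1}=P_{T_n}(x^n-\lambda F(y^n)),$$
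respectively, where $T_n$ is a half-space containing $C$.

Yao, Iyiola and Shehu [4] combined SEGA with two inertial parameters $\delta,\theta$, a relaxation parameter $\alpha$, and a self-adaptive step size governed by $\mu\in(0,1)$. Zou and Ye [5] let both inertial parameters vary and, following Anh [6], enlarged $T_n$ by a slack $\gamma$. They proved weak convergence of the resulting algorithm, DIRPA, and compared parameter choices numerically. Two questions remain. How accurate is the point at which the algorithm is stopped? And what do the half-space, the step-size rule and the two inertial terms do to that accuracy?

For the *best* of the first $n$ iterates, the residual bound $O(n^{-1/2})$ is known for the hybrid proximal extragradient method of Solodov and Svaiter [7]; see Monteiro and Svaiter [8], and [9] for inertial versions. For the *last* iterate, the same rate is classical for the exact proximal point algorithm [10]. It was proved for EGA by Gorbunov, Loizou and Gidel [11] without constraints and by Cai, Oikonomou and Zheng [12] with constraints, with dimension-free constants. Parameter-free variants of EGA are studied in [13], and a different, accelerated scheme attains $o(1/n)$ [14]. The proofs in [10, 11, 12] use a residual that does not increase from one step to the next. We know of no earlier last-iterate rate for constrained SEGA or DIRPA under monotonicity and Lipschitz continuity alone.

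We show that the answer for these algorithms is different: the exponent depends on the parameters. Put
$$\beta=(1-\alpha)\delta+\alpha\theta,\quad a=\frac{\alpha}{1-\beta},\quad \chi=\theta-\frac{\beta}{1-\beta},\quad j_0=a\Big(\chi-\frac12\Big),\tag{1.2}$$
$$\mathcal E(\sigma,j)=\frac{r}{1+r},\qquad\text{where } r=\sqrt{1-\frac{\sigma^2}{(1+j(1-\sigma^2))^2}}.\tag{1.3}$$
Our results are the following.

1. Under Assumption 3.2, which covers the parameter range of [5] with $\gamma\ge0$, the last-iterate residual of DIRPA is $O(n^{-p})$ for all $p<p_*$. The number $p_*>0$ is explicit (Theorem 3.7).
2. For constant parameters with $\gamma=0$, $\beta<1$, $\chi\le0$ and $j_0\ge-1/2$, the exact worst-case exponent over all Lipschitz constants is $\mathcal E(\mu,j_0)$ (Corollary 4.4). For self-adaptive SEGA it equals $(1-\mu^2)/2$.
3. For each fixed step size $\lambda<1/L$, the worst-case exponents of SEGA and of Tseng's algorithm are at least $(1-\lambda^2L^2)/2$ and are *strictly smaller than* $1/2$ (Proposition 3.6 and Theorem 4.5). Saving the second projection therefore has a polynomial cost.

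The upper bound uses monotonicity between all pairs of iterates, with weights given by the inverse of a tridiagonal matrix. Positivity of such sums is a standard device in the theory of multipliers [15]. Weighted comparisons among iterates are also used in last-iterate analyses of subgradient methods [16, 17]. The new ingredient is a choice of weights that gives the exact exponent. The lower bound comes from a continuum of slow rotations, which we embed in a constrained VI.

Section 2 collects elementary tools. Section 3 states the algorithm and proves the rates. Section 4 constructs the worst-case examples.

## 2. Preliminaries

**Definition 2.1.** The mapping $F$ is *monotone on $C$* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$. A bounded linear operator $A$ is *skew* if $\langle Ax,x\rangle=0$ for all $x$. The *normal cone* at $y\in C$ is
$$N_C(y)=\{\nu:\langle\nu,x-y\rangle\le0,\ \forall x\in C\}.$$

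Recall that $x-P_C(x)\in N_C(P_C(x))$. If $F$ is monotone on $C$, $x^*\in S$ and $g^n\in F(y^n)+N_C(y^n)$, then
$$\langle g^n-g^m,y^n-y^m\rangle\ge0,\qquad\langle g^n,y^n-x^*\rangle\ge0,\qquad\forall n,m.\tag{2.1}$$
Complex $L^2$ spaces are regarded as real Hilbert spaces.

**Lemma 2.2.**

(1) *If $\sigma\in[0,1)$ and $k=1/(1-\sigma^2)$, then*
$$\|d-g\|^2-\sigma^2\|d\|^2=(1-\sigma^2)\big(\|d-kg\|^2-\sigma^2k^2\|g\|^2\big).$$

(2) *If $\beta\in[0,1)$ and $z=\beta u-u'$, then*
$$\pm\langle z,u\rangle\le\frac{\|z\|^2}{1\pm\beta}+\frac12\big(\|u\|^2-\|u'\|^2\big).$$

*Proof.* Expand the squares. In (2), the right side minus the left side equals $\frac{1\mp\beta}{2(1\pm\beta)}\|u\pm u'\|^2$. □

**Lemma 2.3.** *Let $K>0$, and let $\Phi$ map a subset of $\mathbb H$ into $\mathbb H$ with*
$$\langle\Phi(x)-\Phi(y),x-y\rangle\ge K^{-1}\|\Phi(x)-\Phi(y)\|^2.$$
*Then $\Phi$ has a monotone $K$-Lipschitz extension to $\mathbb H$.*

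*Proof.* The mapping $I-2\Phi/K$ is nonexpansive. By the Kirszbraun–Valentine theorem (see [18]), it has a nonexpansive extension $T:\mathbb H\to\mathbb H$. Take $\frac K2(I-T)$. □

## 3. Algorithm and Its Convergence Analysis

We state the algorithm of [5] without its stopping test.

**Algorithm 3.1 (DIRPA).**

***Step 1.*** Choose $\mu\in(0,1)$, $\gamma\ge0$, $\lambda_1>0$ and $x^0,x^1\in\mathbb H$. Put $n=1$.

***Step 2.*** With $\delta_n,\theta_n\ge0$, compute
$$z^n=x^n+\delta_n(x^n-x^{n-1}),\quad\omega^n=x^n+\theta_n(x^n-x^{n-1}),\quad y^n=P_C(\omega^n-\lambda_nF(\omega^n)).$$

***Step 3.*** With $\alpha_n\in(0,1]$, compute
$$u^n=P_{T_n}(\omega^n-\lambda_nF(y^n)),\qquad x^{n+1}=(1-\alpha_n)z^n+\alpha_nu^n,$$
where
$$T_n=\{x:\langle\omega^n-\lambda_nF(\omega^n)-y^n,x-y^n\rangle\le\gamma\|\omega^n-y^n\|^2\}.$$

***Step 4.*** Put
$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|\omega^n-y^n\|}{\|F(\omega^n)-F(y^n)\|}\Big\},$$
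where a quotient with zero denominator is $+\infty$. Increase $n$ and return to Step 2.

The *residual* is $\|\omega^n-y^n\|$. Self-adaptive SEGA is the case $\gamma=\delta_n=\theta_n=0$, $\alpha_n=1$. Let
$$\sigma=\tfrac12\big(\mu+\sqrt{\mu^2+4\gamma}\big)$$
be the positive root of $\sigma^2=\mu\sigma+\gamma$.

**Assumption 3.2.**

(I) $F$ is Lipschitz continuous on $\mathbb H$ and monotone on $C$, and $S\neq\emptyset$.

(II) $\sigma<1$.

(III) $\alpha_n\to\alpha>0$, $\delta_n\to\delta$ and $\theta_n\to\theta$, and the number $\beta$ in (1.2) satisfies $\beta<1$.

(IV) $\min\{j_0,j_1\}>-1/(1+\sigma)$, where
$$j_1=-\frac a2-\frac{\chi\alpha}{1+\beta}=-\frac{\alpha(1+2\theta)}{2(1+\beta)}.$$

The parameter sequences may depend on the iterates and need not be monotone. Define
$$k=\frac1{1-\sigma^2},\quad R=\sigma k,\quad\kappa_0=k+j_0,\quad\kappa=k+\min\{j_0,j_1\}.$$
Condition (IV) says that $\kappa>R$. Our exponent is
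$$p_*=\frac{\kappa_0-h_*}{2\kappa_0-h_*}\in\Big(0,\frac12\Big),\qquad h_*=\kappa-\sqrt{\kappa^2-R^2}.\tag{3.1}$$
The difference $j_0-j_1$ has the sign of $\chi$. Hence $p_*=\mathcal E(\sigma,j_0)$ when $\chi\le0$.

**Remark 3.3.** The parameter conditions of [5], with $\gamma\ge0$, imply (II)–(IV) and even $\min\{j_0,j_1\}>-1/2$.

Indeed, $\gamma<(1-\mu)/2$ gives (II). The sequences in [5] are nondecreasing, with $\theta_n\le1$, $\alpha_n<1/(1+\varepsilon)$ and $\delta_n<1-\sqrt{2/\varepsilon}$ for some $\varepsilon>2$. Their limits therefore satisfy $\alpha<1/3$ and $(1-\alpha)(1-\delta)^2\ge2\alpha$. It follows that $1-\beta\ge(1-\alpha)(1-\delta)\ge2\alpha$ and $j_1\ge-3\alpha/2>-1/2$. Finally,
$$\begin{aligned}(1-\beta)^2(1+2j_0)&=(1-\alpha)^2(1-\delta)^2-\alpha^2(1-\theta)^2+3\alpha(1-\beta)-2\alpha\\&\ge3\alpha(1-\beta-\alpha)>0.\end{aligned}$$

We first describe a single step in the relative-error form of [7].

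**Lemma 3.4.** *Suppose that Assumption 3.2(I) holds, and put $g^n=(\omega^n-u^n)/\lambda_n$. Then $\lambda_n$ has a positive limit, $g^n\in F(y^n)+N_C(y^n)$, and*
$$\|u^n-y^n\|\le\sigma_n\|\omega^n-y^n\|,$$
*where $\sigma_n\to\sigma$, and $\sigma_n=\sigma$ whenever $\lambda_{n+1}=\lambda_n$.*

*Proof.* The step sizes are nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}$. Thus $\mu_n:=\mu\lambda_n/\lambda_{n+1}\to\mu$. Put
$$\nu=\omega^n-\lambda_nF(\omega^n)-y^n\in N_C(y^n),\qquad e=\lambda_n(F(\omega^n)-F(y^n)).$$
Then $\|e\|\le\mu_n\|\omega^n-y^n\|$. Projection onto $T_n$ subtracts a nonnegative multiple of $\nu$, which proves the inclusion.

Since $u^n=P_{T_n}(y^n+\nu+e)$ and $y^n\in T_n$, we have
$$\|u^n-y^n\|^2\le\langle\nu+e,u^n-y^n\rangle\le\gamma\|\omega^n-y^n\|^2+\mu_n\|\omega^n-y^n\|\|u^n-y^n\|.$$
Take $\sigma_n$ to be the positive root of $t^2=\mu_nt+\gamma$. □

The next lemma is the main tool. It splits $g$ into a smoothed sequence $f$ and a remainder $w$.

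**Lemma 3.5.** *Let $(y^n,g^n)_{n=1}^N$ satisfy (2.1), and let $\pi_1,\dots,\pi_N$ and $c_0,\dots,c_{N-1}$ be positive. There are unique $f^1,\dots,f^N$ such that, with $w^n=g^n-f^n$,*
$$\pi_nw^n=J^{n-1}-J^n\quad(1\le n\le N),\tag{3.2}$$
*where $f^0=0$, $J^N=0$ and $J^n=c_n(f^{n+1}-f^n)$ for $0\le n<N$. Writing $[u,v]=\sum_{n=1}^N\pi_n\langle u^n,v^n\rangle$, we have:*

(1) $[w,y-x^*]\ge0$.

(2) $[w,f]=\sum_{n=0}^{N-1}\|J^n\|^2/c_n$.

(3) *Let $\bar x^{n+1}=\bar x^n-a_ng^n$ with $a_n>0$, and let $m^n=(\bar x^n+\bar x^{n+1})/2$. Put $a_0=a_1$, $\rho_n=a_n/\pi_n$, $\bar c_n=(a_n+a_{n+1})c_n/2$ for $n<N$, and $\bar c_N=0$. Then*
$$\begin{aligned}2[w,m-x^*]\le{}&\frac{\|\bar x^1-x^*\|^2}{\rho_1}-\sum_{n=1}^N(\bar c_{n-1}-\bar c_n)\|f^n\|^2\\&+\sum_{n=1}^{N-1}\Big((\rho_n-\rho_{n+1})c_n+\frac{a_n-a_{n+1}}2\Big)\frac{\|J^n\|^2}{c_n}.\end{aligned}$$

*Proof.* System (3.2) reads $(\Pi+\Lambda)f=\Pi g$. Here $\Pi=\operatorname{diag}(\pi_n)$, and $\Lambda$ is symmetric and tridiagonal, with nonpositive off-diagonal entries and nonnegative row sums. The matrix $\Pi+\Lambda$ is strictly diagonally dominant, and a Neumann series shows that its inverse is entrywise nonnegative.

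1. The matrix $K=\Pi(\Pi+\Lambda)^{-1}\Pi$ is symmetric and entrywise nonnegative, and
$$K\mathbf 1=\Pi\mathbf 1-\Pi(\Pi+\Lambda)^{-1}\Lambda\mathbf 1\le\Pi\mathbf 1.$$
Since $\Pi w=(\Pi-K)g$, we get from (2.1)
$$[w,y-x^*]=\frac12\sum_{n,l}K_{nl}\langle g^n-g^l,y^n-y^l\rangle+\sum_n\Big(\pi_n-\sum_lK_{nl}\Big)\langle g^n,y^n-x^*\rangle\ge0.$$

2. This is summation by parts.

3. We have $m^{n+1}-m^n=-(a_ng^n+a_{n+1}g^{n+1})/2$. Summation by parts gives
$$2[w,m-x^*]=2\langle J^0,\bar x^1-x^*\rangle-\sum_{n=1}^Na_n\langle J^{n-1}+J^n,w^n+f^n\rangle.$$
By (3.2),
$$\sum_{n=1}^Na_n\langle J^{n-1}+J^n,w^n\rangle=\rho_1\|J^0\|^2-\sum_{n=1}^{N-1}(\rho_n-\rho_{n+1})\|J^n\|^2.$$
The part containing $f$ equals
$$\sum_{n=0}^{N-1}\langle J^n,a_nf^n+a_{n+1}f^{n+1}\rangle=\sum_{n=0}^{N-1}\Big(\bar c_n(\|f^{n+1}\|^2-\|f^n\|^2)+\frac{a_{n+1}-a_n}{2}\frac{\|J^n\|^2}{c_n}\Big).$$
Collect terms and use $2\langle J^0,\bar x^1-x^*\rangle-\rho_1\|J^0\|^2\le\|\bar x^1-x^*\|^2/\rho_1$. □

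Without inertia or relaxation, the weights can be chosen so that all intermediate terms cancel.

**Proposition 3.6.** *Let $\sigma\in[0,1)$ and $N\ge2$. Suppose that $(y^n,g^n)_{n=1}^N$ satisfies (2.1) and*
$$x^{n+1}=x^n-g^n,\qquad\|x^{n+1}-y^n\|\le\sigma\|x^n-y^n\|\qquad(1\le n\le N).$$
*Then*
$$(1-\sigma)^2\|x^N-y^N\|^2\le\|g^N\|^2\le\frac{2\|x^1-x^*\|^2}{(1-\sigma^2)(N-1)^{1-\sigma^2}}.\tag{3.3}$$

*Proof.* The first inequality is the triangle inequality. For the second, put $k=1/(1-\sigma^2)$ and $h=k-1=\sigma^2k$, and use Lemma 3.5 with $a_n=1$ and $\bar x^n=x^n$.

By Lemma 2.2(1), $y^n-m^n=-(k-\frac12)g^n+\varepsilon^n$ with $\|\varepsilon^n\|\le\sqrt{kh}\,\|g^n\|$. Hence
$$2\langle w^n,y^n-m^n\rangle\le-(2k-1)\langle w^n,g^n\rangle+k\|w^n\|^2+h\|g^n\|^2=h\|f^n\|^2-\langle w^n,f^n\rangle.$$
With $c_N=0$, the three parts of Lemma 3.5 now give
$$\sum_{n=1}^N(c_{n-1}-c_n-h\pi_n)\|f^n\|^2+\sum_{n=1}^{N-1}\Big(\frac1{c_n}-\frac1{\pi_n}+\frac1{\pi_{n+1}}\Big)\|J^n\|^2\le\pi_1\|x^1-x^*\|^2.\tag{3.4}$$
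Choose $\pi_N=1/k$ and $c_{N-1}=1$. For $n=N-1,\dots,1$, put
$$\pi_n=\frac{c_n}{1+(N-1-n)k},\qquad c_{n-1}=c_n+h\pi_n.$$
For $n\le N-2$ we have $c_n/\pi_{n+1}=(N-1-n)k=c_n/\pi_n-1$. So only the last term of each sum in (3.4) survives. Since $J^{N-1}=\pi_Nw^N$, the left side equals
$$\frac{\|f^N\|^2+\|w^N\|^2}{k}\ge\frac{\|g^N\|^2}{2k}.$$
Finally, $\pi_{N-1}=1$, and Bernoulli's inequality gives
$$\pi_1=\prod_{i=1}^{N-2}\Big(1+\frac1{ik}\Big)^{-1}\le(N-1)^{-1/k}.\qquad\square$$

After absorbing $\lambda$ into $g^n$, Proposition 3.6 applies to SEGA and to Tseng's algorithm with fixed step size $\lambda<1/L$ and $\sigma=\lambda L$. It also applies to the method of [7] with constant step size and no enlargement of the operator.

We now treat the full algorithm.

**Theorem 3.7.** *Suppose that Assumption 3.2 holds. For every $p<p_*$, the sequences generated by Algorithm 3.1 satisfy*
$$\|\omega^n-y^n\|+\|x^n-x^{n-1}\|+\operatorname{dist}\big(0,F(y^n)+N_C(y^n)\big)=O(n^{-p}).$$
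*The implied constant may depend on $p$ and on the run.*

*Proof.* Rescaling $F$ and the step sizes leaves the iterates unchanged, so we may assume $\lambda_n\to1$. Let $0<p<p_*$ and $q=2p$. By (3.1), we can choose $h\in(h_*,R)$ close to $h_*$, and then $B>0$, such that
$$h+R^2/h<2\kappa,\qquad Bq<2(\kappa_0-h),\qquad h<B(1-q).\tag{3.5}$$

*1. Change of variables.* Put $v^n=x^n-x^{n-1}$ and $\beta_n=(1-\alpha_n)\delta_n+\alpha_n\theta_n$. Then
$$v^{n+1}=\beta_nv^n-\alpha_n\lambda_ng^n.\tag{3.6}$$
As in Attouch and Cabot [19], consider $s_n=\sum_{l\ge n}\prod_{i=n}^l\beta_i$. We have $s_n=\beta_n(1+s_{n+1})$ and $s_n\to\beta/(1-\beta)$. The points $\bar x^n=x^n+s_nv^n$ satisfy
$$\bar x^{n+1}=\bar x^n-a_ng^n,\qquad a_n=(1+s_{n+1})\alpha_n\lambda_n\to a.$$
With $m^n$ as in Lemma 3.5,
$$\omega^n=m^n+\tfrac12a_ng^n+(\theta_n-s_n)v^n.\tag{3.7}$$

*2. Choice of weights.* Discard the first $n_0$ iterations and renumber the others from $1$. Let $Q\ge1$ and $N\ge2$. Below, $o(1)$ denotes a quantity that tends to zero as $n_0,Q\to\infty$, uniformly in $N$ and $n$. The letter $M$ denotes constants independent of $N$ and of all sufficiently large $n_0,Q$.

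With $a_0=a_1$, apply Lemma 3.5 with
$$\tau_n=Q+\sum_{i=n}^Na_i,\qquad\pi_n=a_n\tau_n^{-q},\qquad c_n=\frac{2B\tau_n^{1-q}}{a_n+a_{n+1}}.$$
Then $\rho_n=\tau_n^q$, and $\bar c_n=B\tau_n^{1-q}$ for $n<N$. Moreover,
$$\pi_{n+1}/\pi_n=1+o(1),\qquad\pi_n/c_n=o(1),\qquad\pi_1/c_0=o(1).\tag{3.8}$$
The mean value theorem gives
$$(\rho_n-\rho_{n+1})c_n=Bq+o(1),\qquad\bar c_{n-1}-\bar c_n\ge(B(1-q)+o(1))\pi_n.$$
The last inequality also holds for $n=N$, since $\bar c_N=0$.

Write $|u|^2=[u,u]$ and $Z=|g|^2+\pi_1\|v^1\|^2$. All three terms in
$$|g|^2=|w|^2+2[w,f]+|f|^2$$
are nonnegative. Lemma 3.5(2)–(3) yields
$$2[w,m-x^*]\le\tau_1^{-q}\|\bar x^1-x^*\|^2-B(1-q)|f|^2+Bq[w,f]+o(1)Z.\tag{3.9}$$

*3. The inertial term.* By (3.6), $\|v^{n+1}\|^2\le\bar\beta\|v^n\|^2+M\|g^n\|^2$ for a fixed $\bar\beta<1$. Summing with the weights $\pi_{n+1}$ and using (3.8), we get
$$|v|^2\le MZ.\tag{3.10}$$
Put $f^{N+1}=f^N$ and $U^n=v^n+af^n$. Lemma 3.5(2) and (3.8) give
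$$\pi_1\|f^1\|^2+\sum_{n=1}^N\pi_n\|f^{n+1}-f^n\|^2\le o(1)Z.$$
Together with (3.6), (3.10) and $(1-\beta)a=\alpha$, this shows that
$$\beta U^n-U^{n+1}=\alpha w^n+\zeta^n,\qquad|\zeta|^2\le o(1)Z.$$
We also have $|U|^2\le MZ$ and
$$\sum_{n=1}^N\pi_n(\|U^n\|^2-\|U^{n+1}\|^2)\le\pi_1\|U^1\|^2+o(1)|U|^2\le2\pi_1\|v^1\|^2+o(1)Z.$$
Apply Lemma 2.2(2) to $U^n,U^{n+1}$ with the sign of $\chi$, multiply by $\pi_n|\chi|/\alpha$, and sum. With $b=\max\{\chi\alpha/(1+\beta),-\chi a\}$, we obtain
$$\chi[w,v]=\chi[w,U]-\chi a[w,f]\le b|w|^2-\chi a[w,f]+M\pi_1\|v^1\|^2+o(1)Z.\tag{3.11}$$
Note that $k-a/2-b=\kappa$ and $k-a/2+\chi a=\kappa_0$.

*4. Conclusion.* By Lemma 3.4, Lemma 2.2(1), (3.7) and (3.10),
$$y^n-m^n=-(k-a/2)g^n+\chi v^n+\varepsilon^n+\tilde\zeta^n,$$
where $\|\varepsilon^n\|\le R\|g^n\|$ and $|\tilde\zeta|^2\le o(1)Z$. Using (3.11) and $2[w,\varepsilon]\le(R^2/h)|w|^2+h|g|^2$, we find
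$$2[w,y-m]\le-(2\kappa-h-R^2/h)|w|^2-2(\kappa_0-h)[w,f]+h|f|^2+M\pi_1\|v^1\|^2+o(1)Z.$$
Add this to (3.9). The left side of the sum is nonnegative by Lemma 3.5(1). By (3.5), the coefficients of $|w|^2$, $[w,f]$ and $|f|^2$ on the right are strictly negative. We can therefore fix $n_0$ and $Q$ so large that $o(1)|g|^2$ is absorbed. With (3.10), this gives
$$|g|^2+|v|^2\le M\tau_1^{-q}\big(\|\bar x^1-x^*\|^2+\|v^1\|^2\big)\qquad\text{for all }N\ge2.$$
The weight $\pi_N=a_N(Q+a_N)^{-q}$ is bounded away from zero, and $\tau_1\ge aN/2$. Hence $\|g^N\|+\|v^N\|=O(N^{-p})$. Lemma 3.4 completes the proof, because $(1-\sigma_n)\|\omega^n-y^n\|\le\lambda_n\|g^n\|$. □

## 4. Worst-Case Examples

In this section the parameters $\alpha\in(0,1]$ and $\delta,\theta\ge0$ are constant, and $\beta<1$. For a sequence $X=(X^n)_{n\ge0}$ and $n\ge1$, write
$$\Omega^n(X)=X^n+\theta(X^n-X^{n-1}),\qquad\Gamma^n(X)=\frac{\beta(X^n-X^{n-1})-(X^{n+1}-X^n)}{\alpha}.$$
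With unit step size, (3.6) says that $g^n=\Gamma^n(x)$.

We first construct a slowly converging sequence for a skew operator with freely chosen relative errors.

**Lemma 4.1.** *Let $k\in\mathbb R$ and $0<R<\kappa_0:=k+j_0$. Put $r=\sqrt{1-R^2/\kappa_0^2}$. For every $\eta>0$ there are a Hilbert space $\mathbb X$, a skew operator $A$ with $\|A\|\le\eta$, and bounded sequences $x^n,y^n\in\mathbb X$ such that*
$$\omega^n=\Omega^n(x),\quad g^n=\Gamma^n(x),\quad d^n=\omega^n-y^n,\quad\varepsilon^n=kg^n-d^n$$
*have the following properties.*

(1) $g^n=Ay^n\ne0$ *and* $\|g^{n+1}-g^n\|\le\eta\|g^n\|$.

(2) $\|\varepsilon^n\|^2\le(R^2+\eta)\|g^n\|^2$ *and* $\langle\varepsilon^n,g^n\rangle\le\|\varepsilon^n\|^2/\kappa_0+\eta\|g^n\|^2$.

(3) $\limsup_nn^p\|g^n\|=\infty$ *for every* $p>r/(1+r)$.

*Proof.* Put $H=\kappa_0(1+r)$ and $q=2r/(1+r)\in(0,1)$. Then
$$H(2-q)=2\kappa_0,\qquad H^2(1-q)=R^2.\tag{4.1}$$

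*1. One frequency.* Let $\varphi>0$ be small and let $k_n\in[k-H,k]$. In $\mathbb C$, consider
$$\omega^n=\bar x^n+\chi v^n,\quad g^n=\frac{i\varphi\,\omega^n}{1+i\varphi k_n},\quad v^{n+1}=\beta v^n-\alpha g^n,\quad\bar x^{n+1}=\bar x^n-ag^n,$$
with $\bar x^1>0$ and $v^1=-ia\varphi\bar x^1$. Set
$$x^n=\bar x^n-\frac{\beta}{1-\beta}v^n,\qquad x^0=x^1-v^1,\qquad y^n=\omega^n-k_ng^n.$$
Then $v^n=x^n-x^{n-1}$, $\omega^n=\Omega^n(x)$ and $g^n=\Gamma^n(x)=i\varphi y^n$.

The following $O$-terms are uniform in $n$ and in the choice of $(k_n)$. As long as $|v^n/\bar x^n|\le2a\varphi$, we have $\bar x^{n+1}\ne0$ and
$$\frac{v^{n+1}}{\bar x^{n+1}}+ia\varphi=\beta\Big(\frac{v^n}{\bar x^n}+ia\varphi\Big)+O(\varphi^2).$$
Since $\beta<1$, induction gives $v^n/\bar x^n=-ia\varphi+O(\varphi^2)$ for all $n$ when $\varphi$ is small. Consequently,
$$\frac{g^n}{\bar x^n}=i\varphi+(k_n+\chi a)\varphi^2+O(\varphi^3),\qquad\log\frac{|\bar x^{n+1}|^2}{|\bar x^n|^2}=-2a(k_n+j_0)\varphi^2+O(\varphi^3).\tag{4.2}$$
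In particular, $g^n\ne0$ and $g^{n+1}/g^n=1+O(\varphi)$.

*2. A large residual at a prescribed time $N$.* Take a small $\iota>0$ and put $Q=\iota^{-2}$. Let $\mathbb X_N$ be the complex $L^2$ space of the measure $\zeta^{-1-q}d\zeta$ on $[\iota/(N+Q),\iota]$. Let $A$ be multiplication by $i\varphi$, where $\varphi=\sqrt{\zeta/(aH)}$. Put
$$t(z)=\frac z{1+z},\qquad\psi(z)=(1+z)^2e^{-qz},\qquad z_n=(N+Q-n)\zeta.$$
For each $\zeta$, use the scalar recursion with $k_n=k-Ht(z_n)$ for $n\le N$ and $k_n=k$ for $n>N$. By linearity, we may scale $\bar x^1$ so that $|\bar x^N|^2=\psi(z_N)$.

By (4.1), $(\log\psi)'=2(\kappa_0-Ht)/H$, and this function is Lipschitz on $[0,\infty)$. For $n<N$, the logarithm in (4.2) therefore equals
$$\log\psi(z_{n+1})-\log\psi(z_n)+O(\zeta^{3/2}).$$
Summing gives
$$|\bar x^n|^2=\psi(z_n)\exp\big(O(\sqrt\iota\,z_n)\big),\qquad n\le N.\tag{4.3}$$
As $\zeta$ varies, $z_n$ covers $[\iota,1/\iota]$. By (4.2), (4.3) and dominated convergence, for $l=0,1,2$,
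$$\int t(z_n)^l|g^n|^2\zeta^{-1-q}d\zeta=\frac{(N+Q-n)^{q-1}}{aH}\big(I_l+o(1)\big)\quad\text{as }\iota\to0,\tag{4.4}$$
uniformly in $N$ and $1\le n\le N$. Here
$$I_l=\int_0^\infty z^{l-q}(1+z)^{2-l}e^{-qz}dz.$$
The recursion for the gamma function gives
$$I_0:I_1:I_2=(2-q):2(1-q):(1-q)(2-q).$$
Since $\varepsilon^n=Ht(z_n)g^n$, it follows from (4.1) that, for $n\le N$,
$$\frac{\|\varepsilon^n\|^2}{\|g^n\|^2}=R^2+o(1),\qquad\frac{\langle\varepsilon^n,g^n\rangle}{\|g^n\|^2}=\frac{R^2}{\kappa_0}+o(1).$$
For $n>N$ we have $\varepsilon^n=0$. We can thus fix $\iota$, independently of $N$, so that $\|A\|\le\eta$ and (1), (2) hold for all $n$.

For small $\iota$, (4.3) bounds $|\bar x^n|$ uniformly for $n\le N$. By (4.2), the next step changes it by a bounded factor, and it decreases afterwards. The total measure is $O(N^q)$. Hence
$$\sup_n(\|x^n\|+\|y^n\|)\le MN^{q/2},\qquad\|g^N\|\ge c,$$
where the second bound comes from (4.4), and $M,c>0$ do not depend on $N$.

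*3. One sequence.* Take the orthogonal sum of these examples over $N=2^l$, $l\ge1$, multiplying the $l$-th one by $N^{-q/2}/l$. The resulting sequences are bounded. Properties (1) and (2) pass to orthogonal sums. Finally, $\|g^{2^l}\|\ge c\,2^{-lq/2}/l$, which gives (3). □

We next make the algorithm itself produce these errors. We will use the two recursions
$$X^n=\frac{\xi^n+\theta X^{n-1}}{1+\theta},\qquad t_{n+1}=(1-\alpha)\big(t_n+\delta(t_n-t_{n-1})\big)+\alpha\epsilon_n.\tag{4.5}$$
The first solves $\Omega^n(X)=\xi^n$. Both have their characteristic roots inside the unit disc. For the second, the characteristic polynomial is positive at $\pm1$ and has constant term $(1-\alpha)\delta\in[0,1)$.

Fix $\eta_0\in(0,1/2]$ such that all these roots have modulus less than $1-\eta_0$. Suppose that $G_n>0$ and
$$|G_{n+1}-G_n|\le\eta_0G_n.\tag{4.6}$$
With zero initial values, inputs bounded by $G_n$ then produce outputs bounded by $MG_n$ in (4.5), where $M$ depends only on $\alpha,\delta,\theta$. This follows by summing a geometric series.

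**Lemma 4.2.** *Let $\mathbb U,\mathbb V$ be Hilbert spaces, let $W$ be skew on $\mathbb U\oplus\mathbb V$, and let $(G_n)$ be positive, bounded and satisfy (4.6). Let $X^n\in\mathbb U\oplus\mathbb V$ and $Y^n\in\mathbb U$ be bounded, and write $\Omega^n=\Omega^n(X)$.*

*Call $\Omega^n$ and $Y^n$ nodes of size $G_n$, and call the origin a node of size $0$. Assign a vector $\Phi(P)$ to each node $P$, with $\Phi(0)=0$. Put*
$$F_0=W+\Phi,\qquad D^n=\Omega^n-Y^n,\qquad e^n=F_0(\Omega^n)-F_0(Y^n).$$
*Suppose that:*

(a) $Y^n=P_{\mathbb U}(\Omega^n-F_0(\Omega^n))$ *and* $e^n=D^n-\Gamma^n(X)$;

(b) $\|D^n\|/G_n$ *is bounded above and away from zero, and* $\sup_n\|e^n\|/\|D^n\|<\mu$;

(c) *for some $K,c>0$, any two differently labelled nodes $P,P'$, of sizes $G,G'$, satisfy*
$$\langle\Phi(P)-\Phi(P'),P-P'\rangle-K^{-1}\|\Phi(P)-\Phi(P')\|^2\ge c(G^2+G'^2).$$

*Let $\gamma\ge0$, $\mathbb H=\mathbb U\oplus\mathbb V\oplus\mathbb R$ and $C=\mathbb U$. Then there are a monotone $(\|W\|+K)$-Lipschitz mapping $F$ on $\mathbb H$ with $0\in S$, and starting points, for which Algorithm 3.1 with $\lambda_1=1$ gives*
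$$\lambda_n=1,\qquad u^n=y^n+F(\omega^n)-F(y^n),\qquad\|\omega^n-y^n\|\ge\|D^n\|\qquad\forall n.$$

*Proof.* By (c), $\|\Phi(P)\|\le K\|P\|$. So the vectors $\nu^n=\Omega^n-F_0(\Omega^n)-Y^n\in\mathbb V$ are bounded.

Take a large number $B$. Define $(t_n)$ by the second recursion in (4.5), with $t_0=t_1=0$ and
$$s_n=\Omega^n(t),\qquad\epsilon_n=B^{-1}\big(\gamma(\|D^n\|^2+s_n^2)-\langle\nu^n,e^n\rangle\big).$$
If $|s_l|\le G_l$ for $l\le n$, then $\epsilon_l=O(G_l/B)$ for $l\le n$, and therefore $s_{n+1}=O(G_{n+1}/B)$. For large $B$, induction gives $|s_n|+|\epsilon_n|=O(G_n/B)$ for all $n$.

Put $x^n=(X^n,t_n)$, $\omega^n=(\Omega^n,s_n)$ and $y^n=(Y^n,0)$. Define
$$\hat\Phi(\omega^n)=(\Phi(\Omega^n),s_n),\qquad\hat\Phi(y^n)=(\Phi(Y^n),s_n-\epsilon_n),\qquad\hat\Phi(0)=0.$$
The extra coordinate changes the left side of (c) by $O(B^{-2})(G^2+G'^2)$, so that side remains positive for large $B$. In particular, the points are distinct. Extend $\hat\Phi$ by Lemma 2.3 and set
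$$F(X,t)=(WX,-B)+\hat\Phi(X,t).$$
This mapping is monotone and $(\|W\|+K)$-Lipschitz. Since $F(0)\perp C$, we have $0\in S$.

Put $\hat\nu=(\nu^n,B)$ and $\hat e=(e^n,\epsilon_n)$. Then
$$\omega^n-F(\omega^n)=y^n+\hat\nu,\qquad F(\omega^n)-F(y^n)=\hat e,\qquad\langle\hat\nu,\hat e\rangle=\gamma\|\omega^n-y^n\|^2.$$
Thus $y^n=P_C(\omega^n-F(\omega^n))$ and $u^n=P_{T_n}(y^n+\hat\nu+\hat e)=y^n+\hat e$. By (a) and (4.5), $x^{n+1}$ is the next iterate. By (b), $\|\hat e\|\le\mu\|\omega^n-y^n\|$ for large $B$, so the step size stays equal to $1$. □

**Theorem 4.3.** *Let the parameters be constant, with $\beta<1$, $j_0\ge-1/2$, $\gamma\ge0$ and $\lambda_1>0$. For every $p>\mathcal E(\mu,j_0)$ there are a Hilbert space, a closed subspace $C$, a monotone Lipschitz mapping $F$ with $S\ne\emptyset$, and starting points, such that Algorithm 3.1 satisfies*
$$\limsup_{n\to\infty}n^p\|\omega^n-y^n\|=\infty.$$
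*The Lipschitz constant of $F$ depends on $p$.*

*Proof.* By scaling $F$, we may assume $\lambda_1=1$. Choose $\varsigma\in(0,\mu)$ with $p>\mathcal E(\varsigma,j_0)$. Put $k=1/(1-\varsigma^2)$ and $R=\varsigma k$. Then $\kappa_0\ge k-\frac12>R$.

Apply Lemma 4.1 with a small $\eta\le\eta_0$, and use its notation for the resulting sequences. Put $G_n=\|g^n\|$ and $G_0=G_1$. For small $\eta$, we have $G_n/2\le\|d^n\|\le2kG_n$, and Lemma 2.2(1) gives
$$\|d^n-g^n\|^2\le\varsigma^2\|d^n\|^2+\eta G_n^2.\tag{4.7}$$
Since $k(k-1)=R^2$ and $2k-1\le2\kappa_0$, Lemma 4.1(2) also gives
$$\langle d^n-g^n,d^n\rangle=R^2G_n^2-(2k-1)\langle\varepsilon^n,g^n\rangle+\|\varepsilon^n\|^2\ge-2k\eta G_n^2.\tag{4.8}$$

Take $\mathbb U=\mathbb X\oplus\ell_2$ and $\mathbb V=\mathbb X\oplus\ell_2$. Subscripts $1,\dots,4$ denote the four components, and $(b_n)_{n\ge0}$ is the standard basis of $\ell_2$. Let $\ell,K_1,K_2\ge1$ be constants to be chosen, and put
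$$W(X_1,X_2,X_3,X_4)=(AX_1-\ell X_3,\,0,\,\ell X_1,\,0).$$
Abbreviate $\Gamma^n=\Gamma^n(X)$, and define the data as follows.

- **Component 1.** Put $X_1^n=x^n$, $Y_1^n=y^n$ and $\Phi_1=0$.
- **Component 2.** Put $X_2^n=G_nb_n/\ell$, $Y_2^n=K_1\Gamma_2^n$, $\Phi_2(Y^n)=\Gamma_2^n$ and $\Phi_2(\Omega^n)=\Omega_2^n-Y_2^n$.
- **Component 3.** Use (4.5) to obtain $\Omega_3^n=(g^n+Ad^n-d^n)/\ell$. Put $\Phi_3(Y^n)=0$ and $\Phi_3(\Omega^n)=\Omega_3^n-\Gamma_3^n-\ell d^n$.
- **Component 4.** Use (4.5) to obtain $\Omega_4^n=G_nb_n/\ell$. Put $\Phi_4(Y^n)=K_2\ell G_nb_n$ and $\Phi_4(\Omega^n)=\Phi_4(Y^n)+\Omega_4^n-\Gamma_4^n$.

Since $A\omega^n-\ell\Omega_3^n=d^n$ and $Ay^n=g^n$, condition (a) of Lemma 4.2 holds in component 1. It holds in the other components by definition.

Below, the constants $c,M>0$ are independent of $\eta,\ell,K_1,K_2$, while $M_1$ may also depend on $K_1$. In components 2–4, the vectors $\Omega^n$ and $\Gamma^n$ have norm at most $MG_n/\ell$. Hence (4.7) gives
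$$\|e^n\|^2\le\varsigma^2\|d^n\|^2+(\eta+M_1\ell^{-2})G_n^2.\tag{4.9}$$

The vector $\Gamma_2^n$ is supported on the indices $n-1,n,n+1$, and its coordinate $n+1$ is $-G_{n+1}/(\alpha\ell)$. Therefore
$$\|\Gamma_2^n\|^2\ge c\ell^{-2}G_n^2,\qquad\|\Gamma_2^n-\Gamma_2^m\|^2\ge c\ell^{-2}(G_n^2+G_m^2)\quad(n<m).$$
For the second bound, use coordinate $m+1$. If $m>n+2$, use coordinate $n+1$ as well. Otherwise use $G_n\le4G_m$.

Write $\mathcal B(P,P')=\langle\Phi(P)-\Phi(P'),P-P'\rangle$. For $n\ne m$ we obtain
$$\begin{aligned}
\mathcal B(Y^n,Y^m)&\ge c\ell^{-2}(G_n^2+G_m^2),\\
\mathcal B(\Omega^n,\Omega^m)&\ge(K_2-M_1)(G_n^2+G_m^2),\\
\mathcal B(\Omega^n,Y^m)&\ge(K_2-M_1)G_n^2+c\ell^{-2}G_m^2-M_1\ell^{-2}G_nG_m.
\end{aligned}\tag{4.10}$$
Here component 1 contributes nothing. The terms with $c$ come from component 2, and the terms with $K_2$ come from component 4. In component 3, values of size $O(\ell G)$ are paired with positions of size $O(G/\ell)$, and both vanish at the nodes $Y^m$. The same estimates hold when the second node is the origin, with $G_m$ replaced by $0$.

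For the remaining pairs, skewness of $W$ and (4.8) give
$$\mathcal B(\Omega^n,Y^n)=\langle e^n,D^n\rangle\ge\big((cK_1^2-MK_1)\ell^{-2}-2k\eta\big)G_n^2.\tag{4.11}$$
The positive term comes from $\langle\Omega_2^n-(K_1+1)\Gamma_2^n,\ \Omega_2^n-K_1\Gamma_2^n\rangle$.

Now choose the constants in the following order.

1. Take $K_1$ with $cK_1^2-MK_1\ge1$.
2. Take $\ell$ large, and then $\eta$ small, so that $\varsigma^2+4(\eta+M_1\ell^{-2})<\mu^2$ and $2k\eta<\ell^{-2}$. Then (4.9) gives (b).
3. Take $K_2$ so large that (4.10) and (4.11) give $\mathcal B(P,P')\ge c'(G^2+G'^2)$ for all pairs, with some $c'>0$.

For these fixed constants, $\Phi=O(G)$ at a node of size $G$. So (c) holds for large $K$. Lemmas 4.2 and 4.1(3) complete the proof. □

Define the *last-iterate exponent* of a parameter choice as the supremum of all $p$ such that $\|\omega^n-y^n\|=O(n^{-p})$ for every problem satisfying Assumption 3.2(I) and all starting points.

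**Corollary 4.4.** *For constant parameters with $\gamma=0$, $\beta<1$, $\chi\le0$ and $j_0\ge-1/2$, the last-iterate exponent of Algorithm 3.1 equals $\mathcal E(\mu,j_0)$. For self-adaptive SEGA it equals $(1-\mu^2)/2$.*

*Proof.* Here $\sigma=\mu$ and $j_1\ge j_0\ge-1/2$. So Assumption 3.2(II)–(IV) holds and $p_*=\mathcal E(\mu,j_0)$. Apply Theorems 3.7 and 4.3. For SEGA, $j_0=-1/2$ and $r=(1-\mu^2)/(1+\mu^2)$ in (1.3). □

Theorem 4.3 uses the fact that the self-adaptive rule can accept steps much larger than $1/L$. The next result shows that a polynomial loss remains for every classical fixed step size.

**Theorem 4.5.** *Let $L>0$ and $0<\lambda<1/L$. There are $p<1/2$, a Hilbert space, a closed subspace $C$, a monotone $L$-Lipschitz mapping $F$ with $S\ne\emptyset$, and a starting point, such that SEGA and Tseng's algorithm with step size $\lambda$ generate the same sequence and*
$$\limsup_{n\to\infty}n^p\|x^n-P_C(x^n-\lambda F(x^n))\|=\infty.$$

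*Proof.* By scaling, assume $\lambda=1$ and $L=\mu<1$. Take $\alpha=1$ and $\gamma=\delta=\theta=0$, so that $\Omega^n=X^n$, $\Gamma^n=X^n-X^{n+1}$ and $j_0=-1/2$. Put
$$\ell=\frac\mu6,\qquad k=\frac{1-\ell}{1-\ell+\ell^2}\in\Big(\frac12,1\Big).$$
Apply Lemma 4.1 with this $k$, a small $R>0$ and $\eta=R^2$. Put $G_n=\|g^n\|$. All constants below depend only on $\ell$.

Take $\mathbb U=\mathbb X\oplus L^2((0,\ell^2);\mathbb C)$ and $\mathbb V=\mathbb X$, and let $\varphi$ be the variable in $(0,\ell^2)$. Put
$$W(X_1,X_2,X_3)=(AX_1-\ell X_3,\,0,\,\ell X_1),\qquad m_1=\ell(1-i).$$
For a constant $\varrho\in(0,1]$, define the following data.

- **Component 1.** Put $X_1^n=x^n$, $Y_1^n=y^n$ and $\Phi_1=0$.
- **Component 2.** Put $X_2^n=\varrho G_ne^{-in\varphi}$, $Y_2^n=(1-m_1)X_2^n$, $\Phi_2(X^n)=m_1X_2^n$ and $\Phi_2(Y^n)=X_2^n-X_2^{n+1}$.
- **Component 3.** Put $X_3^n=(g^n+Ad^n-d^n)/\ell$, $\Phi_3(Y^n)=0$ and $\Phi_3(X^n)=X_3^{n+1}-\ell d^n$.

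The point $X^0$ plays no role. Condition (a) of Lemma 4.2 holds as before. By Lemma 4.1(1)–(2) and the identity $(1-k)(1-\ell)=\ell^2k$,
$$X_3^n=\frac{1-k}{\ell}g^n+O(RG_n),$$
and
$$\Phi_3(X^n)=\ell X_3^n+O(RG_n),\qquad\Phi_2(Y^n)=m_2Y_2^n+O(RG_n),\qquad m_2=\frac{1-e^{-i\varphi}}{1-m_1}.\tag{4.12}$$

We verify (c) with $K=3\ell$. Its left side is a sum over components, and component 1 contributes zero. Dropping the two error terms in (4.12) changes it by $O(R)(G^2+G'^2)$. We first estimate it without those terms.

Component 3 then contributes $\frac{2\ell}3\|P_3-P_3'\|^2\ge0$. In component 2,
$$\operatorname{Re}\frac1{m_1}=\frac1{2\ell},\qquad\operatorname{Re}\frac1{m_2}=\frac{1-\ell}2+\frac\ell2\cot\frac\varphi2\ge\frac1{2\ell}.$$
For a pair $(X^n,X^m)$ or $(Y^n,Y^m)$ with $n\ne m$, component 2 therefore contributes at least
$$\frac{\varrho^2}{6\ell}\int_0^{\ell^2}w(\varphi)\,|G_ne^{-in\varphi}-G_me^{-im\varphi}|^2d\varphi\ge c\varrho^2(G_n^2+G_m^2),$$
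where $w=|m_1|^2$ or $w=|1-e^{-i\varphi}|^2$, respectively. The inequality holds because
$$\sup_{l\ge1}\Big|\int w(\varphi)\cos(l\varphi)\,d\varphi\Big|<\int w(\varphi)\,d\varphi.$$
Indeed, the inequality is strict for each integer $l$, and the integrals on the left tend to zero by the Riemann–Lebesgue lemma. The same lower bound holds when the second node is the origin.

For a pair $(X^n,Y^m)$, including $n=m$, component 3 contributes at least $cG_n^2$ when $R$ is small. Component 2 contributes at least
$$c\varrho^2G_m^2-M\varrho^2(G_nG_m+G_n^2)\ge\tfrac c2\varrho^2G_m^2-M'\varrho^2G_n^2.$$
Choose $\varrho$ with $M'\varrho^2\le c/2$. Then choose $R$ so small that the dropped errors are absorbed and $\eta\le\min\{\ell,\eta_0\}$. This proves (c).

We now have $\|W\|+K\le5\ell<\mu$, and (c) gives $\|e^n\|\le5\ell\|D^n\|$. The norm $\|D^n\|$ is comparable to $G_n$, so (b) holds.

Lemma 4.2 provides the required $L$-Lipschitz mapping. Its formula for $u^n$ shows that the two algorithms coincide on this run. Since $R>0$, we have $r/(1+r)<1/2$ in Lemma 4.1(3), and any $p$ strictly between these two numbers works. □

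**Remark 4.6.** Corollary 4.4 separates double inertia from the single inertial choice $\delta=\theta$. Fix $\alpha<1$ and $\theta>0$ such that $\delta=\theta$ satisfies its hypotheses. In the region $\chi\le0$, the number $j_0=-a(\frac12-\chi)$ is strictly decreasing in $\delta$, and $\mathcal E(\mu,j)$ is strictly increasing in $j$. Lowering $\delta$ below $\theta$, while keeping $\chi\le0$, therefore strictly improves the exact exponent. On the other hand, $j_0\le-\alpha/2$ throughout this region, so no choice in it beats zero inertia with the same $\alpha$.

Table 1 evaluates the formulas. Its last row uses, as constant parameters, the limiting values from the experiments of [5].

TABLE 1. Last-iterate exponents for $\mu=0.9$, to three decimals

| | $\alpha$ | $\theta$ | $\delta$ | $\gamma$ | Exponent |
|---|---|---|---|---|---|
| SEGA | 1 | 0 | 0 | 0 | 0.095 |
| Relaxation only | 0.2903 | 0 | 0 | 0 | 0.275 |
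| Single inertia | 0.1 | 0.5 | 0.5 | 0 | 0.261 |
| Double inertia | 0.1 | 0.5 | 0.32 | 0 | 0.289 |
| Values from [5] | 0.2903 | 1 | 0.05 | 0.004 | between 0.241 and 0.305 |

## 5. Conclusion

On solvable monotone Lipschitz problems, the last iterate of DIRPA has an explicit polynomial residual rate under Assumption 3.2. The exponent is exact in the region of Corollary 4.4. Even with a classical fixed step size, SEGA and Tseng's algorithm have a strictly smaller worst-case last-iterate exponent than EGA.

The exact exponent remains undetermined when $\gamma>0$, when $\chi>0$, and when $\lambda L$ is prescribed. Our upper bounds use monotonicity on $C$, and we claim no rate for mappings that are only pseudomonotone.

## References

[1] G. M. Korpelevich. An extragradient method for finding saddle points and for other problems. *Ekonomika i Matematicheskie Metody*, 12(4):747–756, 1976.

[2] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38(2):431–446, 2000.

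[3] Y. Censor, A. Gibali, and S. Reich. The subgradient extragradient method for solving variational inequalities in Hilbert space. *Journal of Optimization Theory and Applications*, 148(2):318–335, 2011.

[4] Y. Yao, O. S. Iyiola, and Y. Shehu. Subgradient extragradient method with double inertial steps for variational inequalities. *Journal of Scientific Computing*, 90:Article 71, 2022.

[5] J. Zou and M. Ye. Double inertial steps relaxed projection algorithm for pseudomonotone variational inequalities. *Fixed Point Methods and Optimization*, 3(1):20–35, 2026.

[6] P. N. Anh. Relaxed projection methods for solving variational inequality problems. *Journal of Global Optimization*, 90(4):909–930, 2024.

[7] M. V. Solodov and B. F. Svaiter. A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7:323–345, 1999.

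[8] R. D. C. Monteiro and B. F. Svaiter. On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean. *SIAM Journal on Optimization*, 20(6):2755–2787, 2010.

[9] M. M. Alves and R. T. Marcavillaca. On inexact relative-error hybrid proximal extragradient, forward-backward and Tseng's modified forward-backward methods with inertial effects. arXiv:1812.02138, 2018.

[10] H. Brézis and P.-L. Lions. Produits infinis de résolvantes. *Israel Journal of Mathematics*, 29:329–345, 1978.

[11] E. Gorbunov, N. Loizou, and G. Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. arXiv:2110.04261, 2021.

[12] Y. Cai, A. Oikonomou, and W. Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228, 2022.

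[13] L. Shen and F. Kılınç-Karzan. Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities. arXiv:2604.07662, 2026.

[14] M. Sedlmayer, D.-K. Nguyen, and R. I. Boţ. A fast optimistic method for monotone variational inequalities. arXiv:2307.11281, 2023.

[15] J. C. Willems and R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Transactions on Automatic Control*, 13(5):539–549, 1968.

[16] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In *Proceedings of the 30th International Conference on Machine Learning*, pages 71–79, 2013.

[17] M. Zamani and F. Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

[18] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition. Springer, 2017.

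[19] H. Attouch and A. Cabot. Convergence rates of inertial forward-backward algorithms. *SIAM Journal on Optimization*, 28(1):849–874, 2018.
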